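# The Cost of Differentially Private Billing with Rebates, up to a Constant, for Every Additive Tariff

Claude

*Autonomous unpublished manuscript*

**Abstract.** Danezis, Kohlweiss and Rial showed how a customer can add noise to a bill and later reclaim it from a hidden balance that may never become negative. Their privacy analysis concerns bills with independent positive noise. It does not say how much can be reclaimed before the sequence of payments reveals the consumption.

We determine the smallest worst-case expected balance, up to a universal constant, for every additive tariff fixed in advance and every positive integer weighting of the billing periods. The result holds for $(\epsilon,\delta)$-differential privacy with $0<\epsilon\le1$ and $0<\delta\le\epsilon/20$, with negative fees allowed as in the original protocol. The optimum is given by an explicit recursion on a ternary tree. An online mechanism attains it, and the lower bound covers all mechanisms. For a flat tariff with sensitivity $p$, and $T$ equally weighted periods of at least $3\Lambda/\epsilon$ privacy units each, the optimal average balance is $\Theta\big(\frac p\epsilon(\Lambda+L^{3/2}\min\{L,\Lambda\}^{1/2})\big)$, where $\Lambda=\ln(\epsilon/\delta)$ and $L=1+\ln T$.

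## 1 Introduction

Electricity, road use and computation are sold at prices that change with the hour and the season. Cryptography can keep meter readings away from the provider, but the amounts paid remain visible. A provider who knows enough about the other readings can recover a sensitive one from these amounts.

Danezis, Kohlweiss and Rial [1] address this in two steps. They add positive geometric noise to each bill, and they give a protocol, PBR, that records overpayments in a hidden balance. Their main theorem says that PBR reveals only the fees and keeps the balance non-negative. If every bill gets fresh positive noise, the balance grows linearly with time. If the noise is refunded, the refunds leak information, and neither result of [1] bounds this leakage.

This work makes two contributions. The first is a schedule of noise and rebates under which the entire payment history is differentially private. The second is a proof that no schedule is cheaper by more than a universal constant factor. Both hold tariff by tariff, in the parameter range given in the abstract, and neither assumes anything about the customer's behaviour.

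As a running example, take a computing cluster that is metered hourly and billed monthly. Its user wants to hide the load in any single hour, and loses interest on the money held by the provider. Some hours are much more expensive than others. The cost of privacy turns out to depend on the prices of these hours, on their number, and on where they fall in the calendar.

**Discussion of the state-of-the-art.** Optimal non-negative noise for a single count is understood, and has order $\epsilon^{-1}\ln(\epsilon/\delta)$ [7, 8]. Releasing many running totals is the continual counting problem of Dwork, Naor, Pitassi and Rothblum [2] and Chan, Shi and Song [3], who introduced the tree mechanism.

The closest results to ours are the recent proofs that this mechanism is optimal. Bairaktari, Dahl and Larsen [4] settled the maximum error for pure privacy and for fixed small $\delta$. Harrison and Leeman [5] settled the maximum and mean squared errors for all $\epsilon\le1$ and $\delta\le1/4$. In these theorems all steps have the same sensitivity and the same weight, and errors may have either sign. Their error measures can also be dominated by a few periods, so the theorems do not bound an average balance from below, even for a flat tariff.

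Errors of one sign can be obtained by adding a bias that covers the noise except with probability about $\delta$. The biased counter of Andersson, Chaturvedi, Henzinger and Safavi [6] has error $O(\epsilon^{-1}\ln t\sqrt{\ln(t/\delta)\ln(1/\delta)})$ at time $t$. For $\delta\le1/t$ this is the product $O(\epsilon^{-1}\ln t\cdot\ln(1/\delta))$. In the same range our expected balance, for unit sensitivity, is the sum $O(\epsilon^{-1}(\ln^2t+\ln(1/\delta)))$.

For non-uniform workloads, privacy budgets have been tuned within the class of tree mechanisms [9]. Mechanisms for general linear queries are known to be optimal up to polylogarithmic factors for two-sided error [10]. We know of no earlier constant-factor characterisation of the balance for arbitrary sensitivities and weights.

Our proofs use several earlier ideas. From [4, 5] we take the comparison of subtrees that avoid the changed input, and the charging of such comparisons to a telescoping potential. Random walks were used as tree decoders in [11, 4]. Batching and growing epochs go back to [3], and our summation over price levels is modelled on the capacitary strong-type inequality [12]. The new ingredients are the recursion itself, noise that aligns the minima of subtrees, and a decoder that steers away from subtrees in which the balance is large.

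**Outline.** Section 2 defines the problem and states the results. Section 3 collects properties of the recursion. Section 4 gives the mechanism and combines it with PBR. Section 5 proves the lower bound.

## 2 Differential Privacy for Repeated Billing

Throughout, $C$ denotes a universal constant that may change between occurrences, and $\asymp$ means equality up to universal constant factors.

### 2.1 Privacy and cost definitions

As in [1], a *privacy unit* is a stretch of consumption that the customer wants to hide, such as an hour.

**Definition 1.** *An (additive) tariff consists of periods $1,\dots,T$ and a finite chronological list of units. Unit $i$ is billed in period $t(i)$, which is non-decreasing in $i$, and has a positive integer cap $p_i$. Its charge $x_i$ ranges over a subset of $\{0,\dots,p_i\}$ that contains $0$ and $p_i$. All combinations of charges are possible. The amount due by period $t$ is $S_t(x)=\sum_{t(i)\le t}x_i$.*

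The tariff is public and the charges are secret. A period may contain no units.

**Definition 2.** *A mechanism $K$ maps $x$ to random cumulative payments $Y\in\mathbb R^T$. Its fees are $Y_t-Y_{t-1}$, with $Y_0=0$, and its balances are $Z_t=Y_t-S_t(x)$.*

- *It is solvent if, for every $x$, all $Z_t\ge0$ almost surely.*
- *It is online if $Y_t$ uses only charges billed by period $t$.*
- *It is $(\epsilon,\delta)$-private if $\Pr[K(x)\in A]\le e^\epsilon\Pr[K(x')\in A]+\delta$ for all events $A$ and all $x,x'$ that differ in one unit.*

*Given positive integer weights $w_t$, its cost is $\max_x\sum_tw_t\,\mathbb EZ_t$. We write $\mathrm{OPT}$ for the infimum of the cost over all solvent $(\epsilon,\delta)$-private mechanisms.*

The weights can express interest rates, unequal period lengths, or the loss of the closing balance. The $\delta$-partial $\epsilon$-differential privacy of [1] implies $(\epsilon,\delta)$-privacy, so our lower bound applies to it as well.

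We use post-processing, adaptive composition and group privacy [13]. The last says that for inputs differing in at most $a$ units, the privacy inequality holds with factor $e^{a\epsilon}$ and additive term $\delta(e^{a\epsilon}-1)/\epsilon$.

**Normalising the calendar.** Insert $w_t-1$ empty periods after each period $t$, and give every period weight one. This preserves OPT: in one direction repeat $Y_t$, and in the other take the minimum of the $w_t$ corresponding outputs. Both operations preserve being online.

Next, prepend as few empty periods as needed to make the length of the form $1+3+\dots+3^H$. Nothing need be paid in them. Cut the resulting calendar, *starting from its end*, into blocks $B_0,\dots,B_H$ with $|B_g|=3^g$. Each block is the root of a ternary tree whose nodes are intervals. The children $u_1,u_2,u_3$ of a node $u$ are its thirds, in order, and the leaves are single periods.

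### 2.2 The cost of a tariff

From now on $0<\epsilon\le1$ and $0<\delta\le\epsilon/20$. Put
$$\Lambda=\ln(\epsilon/\delta),\qquad k=\lfloor1/\epsilon\rfloor,\qquad q=\lceil\Lambda\rceil,\qquad N=2kq,$$
so that $\Lambda/\epsilon\le N\le3\Lambda/\epsilon$. For arguments at least $1$, define
$$\psi(x)=\min\{x^{1/2},(\Lambda x)^{1/3}\},\qquad f(L)=L^{3/2}\min\{L,\Lambda\}^{1/2}.$$

**Definition 3.** *Let $E$ be a set of periods. A node is open for $E$ if it meets $E$ and is not a leaf. The capacity of a node that is not open is $c_E(u)=1$. For an open node,*
$$c_E(u)=\bar c_u+\psi(\bar c_u),\qquad\text{where }\ \bar c_u=\tfrac13\big(c_E(u_1)+c_E(u_2)+c_E(u_3)\big).$$

Let $P_t$ be the sum of the $N$ largest caps billed by period $t$, or of all of them if there are fewer than $N$.

Unit $i$ has *class* $j$ if $2^j\le p_i<2^{j+1}$. Split each class chronologically into *batches* of $N$ units, leaving fewer than $N$ unbatched at the end. A batch *ends* in the period of its last unit. Let $E_j$ be the set of periods in which a batch of class $j$ ends.

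**Theorem 1.** *Let $0<\epsilon\le1$ and $0<\delta\le\epsilon/20$. For every additive tariff and all positive integer weights, on the normalised calendar,*
$$\mathrm{OPT}\ \asymp\ \Phi:=\sum_tP_t+\frac1\epsilon\sum_{g}\sum_j3^g\,2^j\big(c_{E_j}(B_g)-1\big).$$
*The upper bound is attained by an online mechanism with integer, possibly negative, fees.*

The first term pays for solvency. The second pays for being observed repeatedly.

**Corollary 1.** *Suppose that there are $T$ periods of weight one, each with $n\ge1$ units of cap $p$, and let $m=\min\{T,nT/N\}$. Then*
$$\frac{\mathrm{OPT}}T\asymp\begin{cases}pnT&\text{if }nT<N,\\ \dfrac p\epsilon\big(\Lambda+f(1+\ln m)\big)&\text{if }nT\ge N.\end{cases}$$

In the first case, paying for maximal consumption is optimal up to a constant. For fixed $n,p,\epsilon,\delta$, the optimal average balance grows as $(\ln T)^{3/2}$. Rebates thus remove the linear growth, but no fixed deposit lasts for ever.

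**Contracts without an end date.** For flat tariffs with $n\ge N$, the optimal order needs neither negative fees nor a known horizon.

**Corollary 2.** *Suppose that all caps are at most $p$. There is a solvent, online, $(\epsilon,\delta)$-private mechanism for an unbounded sequence of periods, with non-negative integer fees, such that for all $x$ and $t$,*
$$\mathbb E\max_{s\le t}Z_s\le C\,\frac p\epsilon\big(\Lambda+f(1+\ln t)\big).$$

**Limitations.** The constants are not optimised, and the one in the lower bound is very large. Theorem 1 does not cover tariffs chosen in response to earlier payments, or volume discounts across units. Our mechanisms satisfy the standard $(\epsilon,\delta)$ definition. We do not claim the stricter partial privacy of [1] for them.

## 3 Combinatorial Building Blocks

When $E$ is fixed we write $c=c_E$ and $\psi_u=\psi(\bar c_u)$. We use the following elementary facts:

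- $\psi$ and $\psi^2$ are increasing and concave, and $\psi(1)=1$.
- $\psi(x)/x^{1/3}$ is non-decreasing, and $\psi(x)/x^{1/2}$ is non-increasing.
- $f^{-1}(x)=x/\psi(x)$, and $2f(L)\le f(2L)\le4f(L)$.

Call an open node *lopsided* if one of its children has capacity below $\bar c_u/27$.

**Lemma 1.** *Let $r$ be a node.*

*(a) The capacity is monotone in $E$, and $c(r)=1+\sum_{u\subseteq r\text{ open}}\frac{|u|}{|r|}\psi_u$.*

*(b) If $|E\cap r|\le m$ with $m\ge1$, then $c(r)\le f(4+\log_3m)$. If all nodes at depth less than $h$ in $r$ are open, then $c(r)\ge f(1+0.4h)$.*

*(c) Let $E'\subseteq E$, and let $F$ consist of the maximal nodes in $r$ that are not open for $E'$. Then*
$$c_E(r)\le2\sum_{u\in F}\frac{|u|}{|r|}c_E(u)+18\,c_{E'}(r).$$

*(d) Lopsided nodes contribute at most $15\sqrt{c(r)}$ to the sum in (a).*

*Proof.* Part (a) follows by induction from the definition.

(b) Choose a node in $r$ of largest capacity $c^*$. It contains at most $m$ open nodes at each depth, so (a) gives
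$$c^*\le1+\psi(c^*)\sum_{d\ge0}\min\{1,m3^{-d}\}\le\psi(c^*)(4+\log_3m).$$
This is the upper bound. For the lower bound, if $L=f^{-1}(x)$ then $f^{-1}(x+\psi(x))\ge L\sqrt{1+1/L}\ge L+0.4$. Now induct on $h$.

(c) The function $\Gamma(X,y)=(\sqrt X+3\sqrt y)^2$ is concave. For $y\ge1$ we have $\psi(y)\le y$ and $\Gamma(X,y)\ge y$, so
$$\Gamma(X,y+\psi(y))-\Gamma(X,y)\ge\psi(y)\big(9+2\sqrt{X/y}\big)\ge\psi(y)\sqrt{\Gamma(X,y)/y}\ge\psi(\Gamma(X,y)).$$
For a node $u$ in or above $F$, let $X_u$ be the length-weighted average of $c_E$ over the members of $F$ inside $u$. We claim that $c_E(u)\le\Gamma(X_u,c_{E'}(u))$.

This is clear on $F$. Above $F$, let $y$ be the average of $c_{E'}$ over the children of $u$. Induction and concavity bound the average of $c_E$ over the children by $\Gamma(X_u,y)$, and the displayed inequality completes the step. Finally, $\Gamma(X,y)\le2X+18y$.

(d) At an open node, concavity gives $\sum_a\psi(c(u_a))^2\le3\psi_u^2$. So the average of $\psi(c(u_a))$ is at most $\psi_u\le\psi(c(u))$.

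At a lopsided node, one of the three values is at most $\psi_u/3$, and the other two sum to at most $\sqrt6\,\psi_u$. Their average is then at most $\frac{14}{15}\psi_u$. Hence the difference $\psi(c(u))-\frac13\sum_a\psi(c(u_a))$ is always non-negative, and is at least $\psi_u/15$ at lopsided nodes. With weights $|u|/|r|$ these differences telescope to at most $\psi(c(r))\le\sqrt{c(r)}$. □

The lemma shows why placement matters. Suppose that $E$ consists of $3^h$ periods of a block $B$. If there is one in each node of depth $h$, then $c(B)\asymp f(1+h)$. If they fill a single node, then $c(B)\asymp1+3^hf(1+h)/|B|$, where the upper bound uses (c) with $E'$ a single period.

**Shares and the reference walk.** Fix $E$ and a root $r$, and set $\rho_r=1$. For each open $u\subseteq r$ define
$$\rho'_u=\rho_u\frac{\bar c_u}{c(u)},\qquad\rho_{u_a}=\rho'_u,\qquad\beta_u=\rho_u-\rho'_u=\rho'_u\frac{\psi_u}{\bar c_u}.$$
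The *shares* $\beta_u$ sum to at most $1$ along any path from $r$. Moreover,
$$\beta_u\psi_u\le1,\qquad\beta_u\psi_u^2\le\Lambda,\qquad\sum_{u\text{ on a path}}\beta_u(\rho'_u)^{-2/3}\le5.\tag{1}$$
The first two follow from the definition of $\psi$. For the third, $\rho'_u\ge\rho_u/2$ bounds the sum by $2^{2/3}\int_0^1x^{-2/3}dx<5$.

The *reference walk* starts at $r$. From an open node $u$ it moves to $u_a$ with probability $\lambda_a=c(u_a)/(3\bar c_u)$, and it stops at the first node that is not open. By induction it visits an open node $u$ with probability $\lambda(u)=|u|\,c(u)/(|r|\,\rho_u\,c(r))$. Therefore
$$\frac{|u|}{|r|}\psi_u=c(r)\,\lambda(u)\,\beta_u.\tag{2}$$

## 4 Optimal Billing with Rebates

### 4.1 Non-negative tree noise

We generate the *minimum* of the noise on every node, from the root downwards. A single variable at the root then keeps all of the noise non-negative.

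**Listing 1** Algorithm $\mathsf{Noise}(r,E,\Delta)$

1. For each open $u\subseteq r$ let $b_u=60\Delta\psi_u/(\epsilon(\rho'_u)^{1/3})$. Draw independent centred variables $\xi_{u,1},\xi_{u,2},\xi_{u,3}$. They are Laplace with scale $b_u$ if $\bar c_u\le\Lambda^2$, and Gaussian with standard deviation $b_u$ otherwise. At the other internal nodes set $\xi_{u,a}=0$.
2. Let $b=2\Delta/\epsilon$ and $\mu=b(\Lambda+1)$. Draw $U\in[0,2\mu]$ with density proportional to $e^{-|U-\mu|/b}$.
3. Set $m_r=U$, and recursively $m_{u_a}=m_u+\xi_{u,a}-\min_{a'}\xi_{u,a'}$.
4. Output $W_t=m_{\{t\}}$ for $t\in r$.

Write $\mathbf 1_{\ge\tau}$ for the indicator vector of the periods from $\tau$ onwards.

**Lemma 2.** *The vector $W$ is non-negative, and*
$$\frac1{|r|}\sum_{t\in r}\mathbb EW_t\le C\frac\Delta\epsilon\big(\Lambda+c(r)\big).$$
*If $\tau\in E\cap r$ and $|d|\le\Delta$, then $W$ and $W+d\mathbf 1_{\ge\tau}$ satisfy the $(\epsilon,\delta)$-privacy inequality in both directions.*

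*Proof.* The increments in step 3 are non-negative. At an open node $u$ their mean is $\mathbb E\max_a\xi_{u,a}\le\frac32b_u$. By (2) and (1), the average of $\mathbb EW_t$ is therefore at most
$$\mu+\frac{90\Delta}\epsilon\,c(r)\sum_{u\text{ open}}\lambda(u)\beta_u(\rho'_u)^{-1/3}\le\mu+\frac{450\Delta}\epsilon\,c(r).$$

For privacy we produce the same output by adaptive queries, working upwards. Let $x\in\mathbb R^r$ be either zero or the vector whose only non-zero entry is $x_\tau=d$. For $t\in u$ let $S^u_t=\sum_{s\in u,\,s\le t}x_s$.

Put $O^u=0$ at leaves. At an internal node $u$, release the three numbers
$$R_{u,a}=\xi_{u,a}-\min_{t\in u_a}(O^{u_a}_t-S^u_t),$$
and set $O^u=O^{u_a}+R_{u,a}$ on $u_a$. At the end release $R_0=U-\min_{t\in r}(O^r_t-S^r_t)$, and output $O^r+R_0$. The output is a function of the releases alone.

Let $W'$ be the output minus $S^r$. Its minimum is $U$. On a node $u$ it differs by a constant from $O^u-S^u$, whose minimum on $u_a$ is $\xi_{u,a}$. The minima of $W'$ therefore obey step 3. So $W'=W$, and the output is $S^r+W$.

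Now fix the earlier releases. The queries at $u$ depend on the choice of $x$ only if $\tau\in u$. In that case $u$ is open, and each query changes by at most $\Delta$.

At a Laplace node $1/\psi_u=\beta_u/\rho'_u$, and at a Gaussian node $1/\psi_u^2=\beta_u/(\Lambda\rho'_u)$. Summing over the ancestors of $\tau$ and using (1),
$$\sum_{\text{Laplace}}\frac{3\Delta}{b_u}\le\frac\epsilon4,\qquad\sum_{\text{Gaussian}}\frac{3\Delta^2}{b_u^2}\le\frac{\epsilon^2}{240\Lambda}.$$

Let $\ell$ be the log-likelihood ratio of all the $R_{u,a}$, for either order of the two inputs, with the releases drawn under the first. We bound its exponential moment, as in [14]. A Laplace node contributes at most $3\Delta/b_u$. Given the past, a Gaussian node contributes a normal variable with mean $\nu/2$ and variance $\nu\le3\Delta^2/b_u^2$. For $\theta=8\Lambda/\epsilon$ this gives
$$\mathbb Ee^{\theta\ell}\le\exp\Big(\frac{\theta\epsilon}4+\frac{\theta^2\epsilon^2}{240\Lambda}\Big)\le e^{3\Lambda}.$$
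Hence
$$\mathbb E(1-e^{\epsilon/2-\ell})_+\le\mathbb E(\ell-\epsilon/2)_+\le\theta^{-1}e^{3\Lambda-4\Lambda}\le\delta/2.$$
So the releases $R_{u,a}$ are jointly $(\epsilon/2,\delta/2)$-private.

The last release is the truncated Laplace mechanism [8]. Shifting $U$ by at most $\Delta$ changes its density by a factor of at most $e^{\epsilon/2}$ on the common support. The remaining mass is at most $(e^{\epsilon/2}-1)/(2(e^{\Lambda+1}-1))\le\delta/2$. Composition completes the proof. □

### 4.2 Rebate mechanism

The upward procedure served only for the analysis. The noise does not depend on the charges, so it can be drawn when the contract begins.

**Listing 2** Billing mechanism

1. For each $g,j$ with $E_j\cap B_g\neq\emptyset$, append $2\cdot3^g$ fictitious periods to $B_g$ to form a node $r$. Independently draw $W=\mathsf{Noise}(r,E_j\cap B_g,2^{j+1})$.
2. Let $W^{g,j}_t$ be $0$ before $B_g$, and $W_t$ on $B_g$. After $B_g$, let it be the minimum of $W$ over the fictitious periods.
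3. In period $t$, let $\tilde S_t$ be the total charge of the batches that have ended. Bring the cumulative payment to
$$Y_t=\Big\lceil\tilde S_t+5P_t+\sum_{g,j}W^{g,j}_t\Big\rceil.$$

Let $J_g$ be the largest $j$ for which $E_j$ meets $B_g$. Blocks with no such $j$ are omitted from sums involving $J_g$. From the last period of $B_g$ onwards, $P_t\ge N2^{J_g}$. Charging $B_g$ to the periods of $B_{g-1}$, and $B_0$ to itself, gives
$$\frac\Lambda\epsilon\sum_g3^g2^{J_g}\le4\sum_tP_t.\tag{3}$$

*Claim (Upper bound of Theorem 1).* Listing 2 is online, solvent and $(\epsilon,\delta)$-private, and costs at most $C\Phi$.

*Proof.* It is online by construction.

*Solvency.* It suffices to show that $S_t-\tilde S_t\le5P_t$. This is clear if fewer than $N$ units have been billed. Otherwise let $j_0$ be the class of the $N$-th largest cap billed so far. The caps in higher classes total at most $P_t$. In each other class, fewer than $N$ billed units are missing from $\tilde S_t$, and together they contribute at most $4N2^{j_0}\le4P_t$.

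*Privacy.* An unbatched unit has no effect on $Y$. Changing a batched unit of class $j$ changes $\tilde S$ by $d\mathbf 1_{\ge\tau}$, where $|d|<2^{j+1}$ and $\tau\in E_j\cap B_g$ for some $g$. Adding this vector commutes with step 2. Condition on the noise of all other pairs $(g,j)$, and apply Lemma 2 and post-processing.

*Cost.* Fewer than $3^g$ periods follow $B_g$, so $\sum_tW_t^{g,j}\le\sum_{t\in r}W_t$. Also $c(r)\le2c_{E_j}(B_g)$. Rounding adds less than $1$, and adds nothing when $P_t=0$. As $\tilde S_t\le S_t$, the cost is at most
$$6\sum_tP_t+\frac C\epsilon\sum_g\sum_{j\le J_g}3^g2^j\big(\Lambda+c_{E_j}(B_g)\big).$$
By (3) this is at most $C\Phi$. □

*Proof of Corollary 2.* Run Listing 1 on $3^h$ periods, all in $E$, with $\Delta=p$ and $h\ge1$. Siblings have equal capacities, so $\rho'_u=\bar c_u/c(r)$. Hence every $b_u$ is at most $b^*=60p\,\psi(c(r))/\epsilon$. Lemma 1(b) gives $h\psi(c(r))\le f(h+4)$.

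Each $W_t-U$ is at most a sum of $3h$ independent terms $|\xi_{u,a}|$, and each term satisfies $\mathbb Ee^{|\xi_{u,a}|/(2b^*)}\le2$. By Jensen's inequality,
$$\mathbb E\max_tW_t\le\mu+2b^*\ln(3^h8^h)\le C\frac p\epsilon\big(\Lambda+f(h)\big).$$

Divide time into epochs of lengths $3^{h_i}$, where $h_i=2^i\lceil\sqrt\Lambda\rceil$ for $i\ge0$, and draw independent noise for each. Add to $S_t$ the current epoch's noise and the last noise value of each earlier epoch. Then round up and take the running maximum, which makes the fees non-negative.

A changed charge is hidden by the noise of its own epoch, as in the preceding proof. Since $S_t$ is non-decreasing, the running maximum does not increase $\max_{s\le t}Z_s$. Finally, $\Lambda\le f(h_0)\le4\Lambda$, the numbers $f(h_i)$ at least double with $i$, and $h_i\le2\log_3t$ when $t$ lies in epoch $i\ge1$. Summing over the epochs up to $t$ gives the bound. □

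### 4.3 Running the mechanism in PBR

We use Theorem 1 of [1] in the following form. If its signatures, commitments and proofs of knowledge are secure, then the view of a corrupted provider can be efficiently simulated, up to computational indistinguishability, from the functionality $\mathcal F_{\mathsf{PBR}}$. On a payment, this functionality reveals the billing interval and $\mathit{fee}=\mathit{price}+\mathit{noise}$. It accepts any noise that leaves the balance non-negative.

**Corollary 3.** *Assume the hypotheses of that theorem, an honest meter and user, and a fixed tariff whose normalised calendar has polynomial size. Let the user submit $\mathit{noise}_t=Z_t-Z_{t-1}$ from Listing 2, with $Z_0=0$, sampled efficiently to within negligible statistical distance. For every efficient corrupted provider, and all consumption histories $D,D'$ that differ in one unit,*
$$\Pr[\text{provider outputs }1\mid D]\le e^\epsilon\Pr[\text{provider outputs }1\mid D']+\delta+\mathrm{negl}.$$

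*Proof.* The functionality's balance after period $t$ is $Z_t\ge0$, so it accepts every payment and reveals the fees $Y_t-Y_{t-1}$. The billing intervals are public. The simulated view is thus a post-processing of $Y$ and satisfies the inequality. Passing to the real view changes each probability negligibly. □

## 5 Proof of Optimality

Fix a solvent $(\epsilon,\delta)$-private mechanism $K$. It may see all charges in advance, and its noise may depend on them.

### 5.1 The cost of solvency

**Lemma 3.** *The cost of $K$ is at least $\frac1{24}\sum_tP_t$.*

*Proof.* Let $a=\lfloor\Lambda/(2\epsilon)\rfloor$, so that $N/12\le a\le N$. Fix $t$. Let $x$ charge the $a$ largest caps billed by period $t$ (all of them if there are fewer), and nothing else. Then $S_t(x)\ge P_t/12$.

On input $x$ the event $Y_t<S_t(x)$ has probability zero. By group privacy, on input $0$ it has probability at most $e^{a\epsilon-\Lambda}\le1/2$. So on input $0$ we have $\mathbb EZ_t\ge P_t/24$ for every $t$. □

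### 5.2 A random consumption history

For each batch independently, draw $G\in\{0,\dots,2q\}$ with probability proportional to $e^{-|G-q|}$. Charge the first $kG$ units of the batch at their caps, and set all other charges to zero. Call this input $X$, and let $Z=K(X)-S(X)$.

For a given batch and $1\le l\le2q$, let $h_l\in\mathbb R^T$ be the increase in $S$ when $G$ goes from $l-1$ to $l$. Let $\mathcal H=\{h_1,\dots,h_{2q}\}$.

**Lemma 4.** *For every bounded measurable $\varphi\ge0$,*
$$\mathbb E\min_{h\in\mathcal H}\varphi(Z+h)\le e^2\,\mathbb E\varphi(Z)+3e^{-\Lambda}\sup\varphi.\tag{4}$$

*Proof.* The event $G=0$ has probability at most $e^{-\Lambda}$. If $G=l\ge1$, then $Z+h_l=K(X)-S(X')$, where $X'$ has $l-1$ in place of $l$. These inputs differ in $k$ units. By group privacy we may replace $K(X)$ by $K(X')$, at the price of a factor $e$ and an additive term $2e^{-\Lambda}\sup\varphi$. Finally, $\Pr[G=l]\le e\Pr[G=l-1]$. □

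### 5.3 One range of prices

For $z\in\mathbb R^T$ and a node $u$, let $m_u=\min_{t\in u}z_t$. For internal $u$ let
$$o_u=\tfrac13(m_{u_1}+m_{u_2}+m_{u_3})-m_u\ge0.$$
Given $E$, put
$$A(r)=\sum_{u\subseteq r\text{ open}}\frac{|u|}{|r|}\,o_u.$$
This sum telescopes. It equals the length-weighted average of $m_u$ over the maximal non-open nodes $u\subseteq r$, minus $m_r$. So $A(r)$ is unchanged when we add to $z$ a vector that is constant on $r$. It changes by at most $d$ when we add a vector with entries in $[0,d]$.

A *step in $u$ of height $d$* is a vector with entries in $[0,d]$ that equals $0$ before $u$ and $d$ after $u$.

**Lemma 5.** *Let $Z$ be a random vector, $r$ a node, $E$ a set of periods and $\sigma>0$. Suppose that for each node $u\subseteq r$ with $|E\cap u|\ge7$, some finite non-empty family of steps in $u$, with heights in $[\sigma,64\sigma]$, satisfies (4). Then, with $A(r)$ evaluated at $Z$,*
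$$\mathbb EA(r)\ge\sigma\big(c(r)/C-C\big).$$

The proof tilts the reference walk according to $z$. When $A(r)$ is small, adding a step near a typical endpoint makes that endpoint much more likely, which contradicts (4). The difficulty is that the tilt could lead the walk into rare subtrees where $z$ varies greatly. We prevent this by also tilting away from such subtrees.

*Proof.* Put $\alpha=1/648$. By rescaling $Z$ and the steps, assume that $\sigma=40/\alpha$. Put $\psi_0=128\sigma/\alpha$.

Call an open node *active* if it is not lopsided and $\psi_u\ge\psi_0$. Each child of an active node has capacity at least $\psi_0^2/27>36$. By Lemma 1(b) it contains at least seven periods of $E$.

Define
$$I(u)=c(u)-\sum_{u'\subseteq u\text{ active}}\frac{|u'|}{|u|}\psi_{u'},\qquad D_u=\frac{A(u)+I(u)}{c(u)}.$$
An open node with $\psi_u<\psi_0$ has $c(u)\le2\psi_0^3$. Apply Lemma 1(a) to the maximal such nodes, and Lemma 1(d) to the lopsided ones. This gives
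$$I(r)\le1+2\psi_0^3+15\sqrt{c(r)}.\tag{5}$$
At nodes that are not open, $D_u=1$. At open nodes, since $\rho_u/c(u)=\rho'_u/\bar c_u=\beta_u/\psi_u$,
$$\rho_uD_u=\rho'_u\sum_a\lambda_aD_{u_a}+\beta_u\Big(\frac{o_u}{\psi_u}+\mathbf 1[u\text{ not active}]\Big).\tag{6}$$

**The tilted walk.** Fix $z$. At an active node $u$ define vectors in $\mathbb R^3$ by
$$s=(m_{u_2}-m_{u_3},\ m_{u_3}-m_{u_1},\ m_{u_1}-m_{u_2}),\qquad y_a=\rho'_u\psi_uD_{u_a},\qquad v=\frac s{\psi_u}-6\alpha y^\circ.$$
Here $y^\circ$ is $y$ with its mean subtracted from each entry. The entries of $v$ sum to zero, and $\|s\|\le6o_u$ in the Euclidean norm.

Let $\Pi v=v/\max\{1,\|v\|\}$. This is the projection onto the unit ball, so it is 1-Lipschitz. The tilted walk leaves $u$ with probabilities
$$\pi_a=\lambda_a+\alpha\beta_u\psi_u(\Pi v)_a.$$
They sum to one. Since $\lambda_a\ge1/81$ and $\beta_u\psi_u\le1$, each is at least $1/162$. At the other open nodes let $\pi_a=\lambda_a$.

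Write $\pi_z(\omega)$ and $\lambda(\omega)$ for the probabilities that the tilted and reference walks stop at $\omega$. Call an active node *quiet* if $\|v\|\le1/2$. In Steps 1 to 3, $z$ is fixed and probabilities refer to the tilted walk.

**Step 1: most of the share lies on quiet nodes.** At an active node,
$$\rho'_u\sum_a(\pi_a-\lambda_a)D_{u_a}=\alpha\beta_u\langle\Pi v,y^\circ\rangle=\frac{\beta_u}6\Big\langle\Pi v,\frac s{\psi_u}-v\Big\rangle\le\beta_u\Big(\frac{o_u}{\psi_u}-\frac{\langle\Pi v,v\rangle}6\Big).$$
The product $\langle\Pi v,v\rangle$ is non-negative, and is at least $1/4$ if $u$ is not quiet. With (6), every open node therefore satisfies
$$\rho_uD_u\ge\rho'_u\sum_a\pi_aD_{u_a}+\frac{\beta_u}{24}\mathbf 1[u\text{ not quiet}].$$
Let $R$ be one minus the sum of the shares of the quiet nodes on the walk. Equivalently, $R$ is $\rho_\omega$ plus the shares of the other open nodes on it. Summing the last inequality along the walk gives
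$$\mathbb ER\le24D_r.\tag{7}$$

**Step 2: the tilt is small.** At an active node, by (1),
$$\sum_a\frac{\pi_a^2}{\lambda_a}\le1+81\alpha^2\beta_u^2\psi_u^2\le e^{\beta_u\Lambda/1000}.$$
At the other open nodes this sum is $1$. Shares add up to at most one on every path, so induction from the leaves gives $\sum_\omega\pi_z(\omega)^2/\lambda(\omega)\le e^{\Lambda/1000}$. Put $M=e^\Lambda/6$. Markov's inequality and $e^\Lambda\ge20$ give
$$\Pr[\pi_z(\omega)>M\lambda(\omega)]\le6e^{-0.999\Lambda}\le0.31.\tag{8}$$

**Step 3: a step raises the probability of the endpoint.** Suppose that the path to $\omega$ contains an active node. Take the last one, and its child on the path. Let $\mathcal H_\omega$ be the family of steps that the hypothesis provides in this child. It does not depend on $z$.

Replace $z$ by $z+h$, where $h\in\mathcal H_\omega$ has height $d$. Note that $d/\psi_0\le\alpha/2$. Consider an active node $u$ at which the path goes to $u_a$. Since $h$ is a step in $u_a$:

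- The entry $s_a$ increases by exactly $d\,\mathbf 1[a=2]$, and each entry of $s$ changes by at most $d$.
- In $y$ only the entry $y_a$ changes, by at most $\psi_ud/c(u_a)\le27d/\psi_u$. So $y^\circ_a$ changes by at most $18d/\psi_u$.

Thus $v$ moves by at most $(\sqrt3+\frac14)d/\psi_u\le2d/\psi_u\le1/2$, and $v_a$ increases by at least $(\mathbf 1[a=2]-\frac16)d/\psi_u$.

Let $\pi_a$ change by the factor $1+\chi_u$. Because $\Pi$ is 1-Lipschitz,
$$|\chi_u|\le324\,\alpha\beta_ud=\beta_ud/2.$$
If $u$ is quiet for $z$, then $v$ lies in the unit ball before and after the change, and so
$$\chi_u\ge\alpha\beta_ud\,V_u,\qquad\text{where }V_u=\frac{\mathbf 1[a=2]-1/6}{\pi_a}.$$

Given that the walk reaches a quiet node $u$, the variable $V_u$ has mean $1/2$ and second moment at most $162$. Let $Q=\sum\beta_u(V_u-\frac12)$, summed over the quiet nodes on the walk. Its terms are martingale differences, and $\beta_u\le1/\psi_0$ by (1). Hence $\mathbb EQ^2\le162/\psi_0$, and
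$$\Pr[|Q|>1/8]\le0.01.\tag{9}$$

Using $\ln(1+\chi)\ge\chi-\chi^2$ for $|\chi|\le1/2$, we obtain
$$\ln\frac{\pi_{z+h}(\omega)}{\pi_z(\omega)}\ge d\Big(\alpha\frac{1-R}2+\alpha Q-\frac R2-\frac d{4\psi_0}\Big).$$

Call $(z,\omega)$ *good* if $R\le\alpha/8$, $|Q|\le1/8$ and $\pi_z(\omega)\le M\lambda(\omega)$. The path of a good pair contains a quiet node, so $\mathcal H_\omega$ is defined. For a good pair, the right-hand side above is at least $d\alpha/8\ge5$ for every $h\in\mathcal H_\omega$.

**Step 4: applying privacy.** Let
$$\varphi_\omega(z)=\min\{e^{-5}\pi_z(\omega),\ M\lambda(\omega)\}.$$
If $(z,\omega)$ is good, then $\varphi_\omega(z+h)\ge\pi_z(\omega)$ for all $h\in\mathcal H_\omega$.

Now draw $Z$, and then draw $\omega$ from $\pi_Z$. Sum (4) over the endpoints for which $\mathcal H_\omega$ is defined:
$$\Pr[\text{good}]\le\sum_\omega\mathbb E\min_{h\in\mathcal H_\omega}\varphi_\omega(Z+h)\le e^{-3}+3e^{-\Lambda}M\le0.55.$$
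On the other hand, (7), (8) and (9) give
$$\Pr[\text{good}]\ge0.68-\frac{192}\alpha\,\mathbb ED_r.$$
Hence $\mathbb ED_r\ge\alpha/1500$, that is, $\mathbb EA(r)\ge\alpha c(r)/1500-I(r)$. By (5) this is at least $c(r)/C-C$. Undoing the rescaling proves the lemma. □

### 5.4 All prices together

It remains to show that one balance cannot pay for many price classes at once. We do this by charging different classes to almost disjoint sets of nodes.

*Claim (Lower bound of Theorem 1).* The cost of $K$ is at least $\Phi/C$.

*Proof.* Take $Z$ from Section 5.2. Fix a block $B=B_g$ for which $J=J_g$ is defined. Let
$$E^j=\bigcup_{l\ge j}E_l,\qquad c_j=c_{E^j}(B).$$
Then $c_j\ge c_{E_j}(B)$, and $c_j=1$ for $j>J$. For $0\le j\le J$, let $F_j$ be the partition of $B$ into the maximal nodes that are not open for $E^{j+6}$.

We check that Lemma 5 applies to each $r\in F_j$, with $E=E^j$ and $\sigma=k2^j$. Suppose that $u\subseteq r$ contains seven periods of $E^j$. Then $r$ is not a leaf, so it misses $E^{j+6}$. Two of the seven periods therefore lie in the same $E_l$, with $j\le l\le j+5$. A batch of class $l$ that ends in the later of the two lies entirely in $u$. Its family $\mathcal H$ consists of steps in $u$ with heights in $[k2^j,k2^{j+6}]$, and satisfies (4) by Lemma 4.

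The nodes counted in these applications are open for $E^j$ and not for $E^{j+6}$. A node has this property for at most six values of $j$. By telescoping and solvency, the sum over all internal nodes satisfies
$$\sum_{u\subseteq B}|u|\,o_u=\sum_{t\in B}Z_t-|B|\,m_B\le\sum_{t\in B}Z_t.$$
Lemma 5 and Lemma 1(c) now give
$$6\sum_{t\in B}\mathbb EZ_t\ \ge\ k\sum_{j\le J}2^j\sum_{r\in F_j}|r|\Big(\frac{c_{E^j}(r)}C-C\Big)\ \ge\ k|B|\sum_{j\le J}2^j\Big(\frac{c_j/2-9c_{j+6}}C-C\Big).$$
We have $\sum_{j\le J}2^jc_{j+6}\le\frac1{64}\sum_{j\le J}2^jc_j+2^{J+1}$, and $\frac12-\frac9{64}>\frac14$. Summing over the blocks and using $k\asymp1/\epsilon$,
$$\operatorname{cost}(K)\ge\frac1{C\epsilon}\sum_g\sum_{j\le J_g}3^g2^jc_{E_j}(B_g)-\frac C\epsilon\sum_g3^g2^{J_g}.$$
By (3) and Lemma 3, the subtracted term is at most $C\operatorname{cost}(K)$. So the second term of $\Phi$ is at most $C\operatorname{cost}(K)$. Lemma 3 bounds the first term. This completes the proof of Theorem 1. □

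*Proof of Corollary 1.* In the $t$-th original period, $P_t=p\min\{N,nt\}$. If $nT<N$ there are no batches, and $\Phi\asymp pnT^2$.

Otherwise $\sum_tP_t\asymp TpN\asymp Tp\Lambda/\epsilon$. There is one class, and its set $E$ has at most $m$ periods. By Lemma 1(b), every block has capacity at most $Cf(1+\ln m)$. The blocks have total length at most $3T$, which gives the upper bound.

Some block of length at least $T/5$ consists of original periods. Any $\lceil N/n\rceil$ consecutive original periods meet $E$, and $T/\lceil N/n\rceil\ge m/2$. So all nodes of this block are open down to depth $\log_3m-C$, and its capacity is at least $f(1+\ln m)/C$. The term $\sum_tP_t$ absorbs the $-1$ in the formula for $\Phi$. □

## 6 Conclusions

Rebates can be scheduled so that a whole payment history is differentially private while the provider is always covered. For additive tariffs fixed in advance, with $\epsilon\le1$, $\delta\le\epsilon/20$ and negative fees allowed, Theorem 1 gives the cost of doing so up to a universal constant. The schedule runs in the PBR protocol without changes to its cryptography.

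The authors of [1] asked for cheaper noise based on assumptions about typical users. Theorem 1 shows what can be saved without such assumptions: in this model, the worst-case cost can be lowered by only a constant factor more. We leave open the sharp constants, and the optimum for general tariffs when fees must be non-negative.

## References

1. Danezis, G., Kohlweiss, M., Rial, A.: Differentially private billing with rebates. In: Information Hiding (2011). IACR ePrint 2011/134
2. Dwork, C., Naor, M., Pitassi, T., Rothblum, G.N.: Differential privacy under continual observation. In: STOC (2010)
3. Chan, T.-H.H., Shi, E., Song, D.: Private and continual release of statistics. ACM Trans. Inf. Syst. Secur. **14**(3) (2011)
4. Bairaktari, K., Dahl, M.E., Larsen, K.G.: The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876 (2026)
5. Harrison, C., Leeman, E.: Tight lower bounds for differentially private continual counting. arXiv:2609.17650 (2026)
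6. Andersson, J.D., Chaturvedi, A., Henzinger, M., Safavi, R.: Edit-neighboring data streams and privacy under continual observation. arXiv:2607.20727 (2026)
7. Case, B.M., Honaker, J., Movahedi, M.: The privacy-preserving padding problem: Non-negative mechanisms for conservative answers with differential privacy. arXiv:2110.08177 (2021)
8. Geng, Q., Ding, W., Guo, R., Kumar, S.: Tight analysis of privacy and utility tradeoff in approximate differential privacy. In: AISTATS (2020)
9. Li, C., Hay, M., Miklau, G., Wang, Y.: A data- and workload-aware algorithm for range queries under differential privacy. arXiv:1410.0265 (2014)
10. Nikolov, A., Talwar, K., Zhang, L.: The geometry of differential privacy: The sparse and approximate cases. In: STOC (2013)
11. Ghazi, B., Kamath, P., Kumar, R., Manurangsi, P., Wu, K.: On differentially private counting on trees. In: ICALP (2023)
12. Adams, D.R., Hedberg, L.I.: Function Spaces and Potential Theory. Springer (1996)
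13. Dwork, C., Roth, A.: The algorithmic foundations of differential privacy. Found. Trends Theor. Comput. Sci. **9**(3–4) (2014)
14. Bun, M., Steinke, T.: Concentrated differential privacy: Simplifications, extensions, and lower bounds. In: TCC (2016)
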